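\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\textbf{Exact quadratic Wasserstein asymptotics for strongly mixing samples on compact surfaces}}

\vspace{5mm}

{\footnotesize \textbf{Keywords:} empirical measure, optimal matching, strong mixing,\\ heat kernel, almost sure convergence, random walk}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{abstract}
Borda bounded the mean squared $W_2$ distance between the empirical measure of $N$ weakly dependent points on a compact surface and their common law by a constant times $(\log N)/N$, and asked about higher moments, concentration and almost sure asymptotics. For stationary strongly mixing sequences with a measurable density bounded below, we replace this bound by an exact asymptotic formula. The limit is the Ambrosio--Stra--Trevisan constant plus a term that counts exact repetitions in the sample. Convergence holds in $L^1$ if $\sum \alpha(n)<\infty$, in $L^p$, $p>1$, if $\alpha(n)=o((n^{-1}\log n)^p)$, and, for densities in some $L^{1+\delta}$, almost surely if $\sum \alpha(n)\log\log n<\infty$. Each of the three mixing conditions is sharp. We also prove a deviation inequality, and find the almost sure asymptotics for random walks on the sphere with a spectral gap.
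\end{abstract}

\section{Introduction}

Let $M$ be a smooth, compact, connected Riemannian manifold of dimension $2$ without boundary. Consider random points $X_1,X_2,\dots$ in $M$ with common law $\mu$, and put
\[ \mu_N=\frac1N\sum_{n=1}^N\delta_{X_n},\qquad R_N=\frac{N}{\log N}\,W_2^2(\mu_N,\mu). \]
The normalization goes back to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Confirming a prediction of Caracciolo, Lucibello, Parisi and Sicuro \cite{CA}, Ambrosio, Stra and Trevisan \cite{AST} proved that independent, uniformly distributed points satisfy
\begin{equation}\label{ast}
\E R_N\to\frac{\Vol(M)}{4\pi}.
\end{equation}
Ambrosio, Goldman and Trevisan \cite{AGT} obtained the same limit for positive H\"older continuous densities. Recent work identifies the next term for smooth densities \cite{XU}, the limit for other exponents on the torus \cite{AGGT}, and the almost sure limit for $W_1$ on the square \cite{HWWM}. All these results concern independent samples.

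For dependent samples, the two-dimensional case of the main theorem of Borda \cite[Theorem 2]{BO} reads as follows. If $\mu\ge c\Vol/\Vol(M)$ with $c>0$, and the pairwise $\beta$-mixing coefficients satisfy $\sum_{1\le m<n\le N}\beta(X_m,X_n)\le BN$, then
\begin{equation}\label{borda}
\sqrt{\E R_N}\le\sqrt{\frac{\Vol(M)+BC(M)}{\pi c}}+\frac{C(M)}{\sqrt{c\log N}}.
\end{equation}
The weaker $\alpha$-mixing coefficients are allowed there only if $M$ has a uniformly bounded orthonormal basis of Laplace eigenfunctions. Borda asked for higher moments, concentration inequalities and almost sure asymptotics, and expected these to require faster mixing. The closest later work we know of is that of Clozeau and Mattesini \cite{CM}, who approximate the optimal transport plan by means of a linear elliptic equation. They assume stretched exponential decay of the $\alpha$-mixing coefficients, in general together with Borda's $\beta$-mixing condition, and a density that is bounded above and below and has some Sobolev regularity.

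In this paper we find the limit of $R_N$ for stationary strongly mixing sequences, and determine how much mixing each mode of convergence requires. We write $\alpha(n)$ and $\beta(n)$ for the mixing coefficients between $(X_k)_{k\le0}$ and $(X_k)_{k\ge n}$, see Section \ref{notation}.

\begin{thm}\label{main}
Let $(X_n)_{n\in\mathbb Z}$ be a strictly stationary $M$-valued sequence whose marginal $\mu$ has a density $f\ge c/\Vol(M)$ with respect to $\Vol$, where $c>0$. Set
\begin{equation}\label{Lambda}
\Lambda=\frac{\Vol(M)}{4\pi}+\frac1{2\pi}\sum_{n=1}^\infty\E\,\frac{\one_{\{X_n=X_0\}}}{f(X_0)}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\sum_n\alpha(n)<\infty$, then $\Lambda<\infty$ and $\E|R_N-\Lambda|\to0$.
\item[(ii)] If $p>1$ and $\alpha(n)=o((n^{-1}\log n)^p)$, then $\E|R_N-\Lambda|^p\to0$.
\item[(iii)] If $\sum_{n\ge3}\alpha(n)\log\log n<\infty$ and $f\in L^{1+\delta}(M)$ for some $\delta>0$, then $R_N\to\Lambda$ almost surely.
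\end{enumerate}
\end{thm}

\noindent Dependence thus affects the limit only through exact repetitions. If the points are a.s.\ distinct, then \eqref{ast} holds unchanged, and neither $B$ nor $c$ appears. Compared with \cite{AGT}, no continuity of $f$ is needed, and in (i) and (ii) no upper bound either.

For a stationary Markov chain we have $\alpha(n)=\alpha(X_0,X_n)$, so the mixing condition in (i) is weaker than the one in \eqref{borda}, imposed for all $N$. Under the latter, $\Pr(X_n=X_0)\le\beta(X_0,X_n)$ gives $\Lambda\le(1+2B/c)\Vol(M)/(4\pi)$.

None of the three mixing conditions can be relaxed, even for uniformly distributed $\beta$-mixing sequences. In particular, almost sure convergence does require faster mixing than convergence in mean, by an iterated logarithm.

\begin{thm}\label{sharp}
Let $a_n>0$ be nonincreasing and $w_n\ge1$ nondecreasing. On every $M$ there are strictly stationary sequences with marginal $\Vol/\Vol(M)$ as follows.
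\begin{enumerate}
\item[(i)] If $\sum_na_n=\infty$, there is one with $\beta(n)\le a_n$ for all $n\ge1$ and $\E R_N\to\infty$.
\item[(ii)] If $p>1$ and $\limsup_na_n(n/\log n)^p>0$, there is one with $\beta(n)\le a_n$ for all $n\ge1$ such that $R_N$ does not converge in $L^p$.
\item[(iii)] If $w_n=o(\log\log n)$, there is one with $\sum_n\beta(n)w_n<\infty$ and $\limsup_NR_N=\infty$ almost surely.
\end{enumerate}
\end{thm}

Theorem \ref{main} assumes that $\mu$ has a density, and it does not use pairwise coefficients. Neither feature can simply be dropped: in Section \ref{examples} we show that the conclusion fails for an i.i.d.\ sample from a measure $\mu\ge c\Vol/\Vol(M)$ with an atom, and for a stationary, pairwise independent, uniform sample. The following nonasymptotic bounds do allow a singular part.

\begin{thm}\label{nonasymptotic}
Assume that $\mu\ge c\Vol/\Vol(M)$ with some $c>0$.
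\begin{enumerate}
\item[(i)] If $N\ge2$, $X_1,\dots,X_N$ have law $\mu$, and $\sum_{1\le m<n\le N}\alpha(X_m,X_n)\le BN$, then
\[ \sqrt{\E R_N}\le\sqrt{\frac{(1+16B)\Vol(M)}{\pi c}}\left(1+\frac{C(M)}{\sqrt{\log N}}\right). \]
\item[(ii)] Let $(X_n)$ be strictly stationary with marginal $\mu$ and $\sum_n\alpha(n)<\infty$, and let $r\ge1$. For all $N\ge1$ and $y>0$, with $z=y/\sqrt{\log(2+1/y)}$,
\[ \Pr\left(W_2(\mu_N,\mu)>y\right)\le C\left(\frac1{(Nz^2)^r}+\frac{\alpha(\lceil aNz\rceil)}{z}\right), \]
where $a,C>0$ depend only on $M$, $c$, $r$ and $\sum_n\alpha(n)$.
\end{enumerate}
\end{thm}

\noindent Part (i) removes the condition on the eigenfunctions from the $\alpha$-mixing version of \eqref{borda}. It follows at once from Borda's smoothing inequality and a covariance inequality of Dehling and Philipp \cite{DP}.

The passage from $\beta$ to $\alpha$ matters for random walks with discrete steps, for which $\beta(X_0,X_n)=1$ for all $n$. Let $\nu$ be a Borel probability measure on $\mathrm{SO}(3)$, and let $Y_1,Y_2,\dots$ be independent with law $\nu$.

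\begin{cor}\label{sphere}
Let $\mu$ be the uniform distribution on the unit sphere $\mathbb S^2$. Assume that the operator $\varphi\mapsto\int\varphi(g\,\cdot)\dd\nu(g)$ has spectral radius less than $1$ on the mean zero functions in $L^2(\mathbb S^2)$. Then for almost every $x\in\mathbb S^2$, the walk $X_n=Y_n\cdots Y_1x$ satisfies
\[ R_N\to1+2\sum_{n=1}^\infty\nu^{*n}(\{\mathrm{Id}\})\qquad\textrm{almost surely.} \]
\end{cor}

\noindent For a prime $p\equiv1\pmod4$, the $p+1$ rotations of Lubotzky, Phillips and Sarnak \cite{LPS} have such a spectral gap, and their Cayley graph is the $(p+1)$-regular tree. Simple random walk on this tree returns with probability $1/p$, so the limit is $(p+1)/(p-1)$.

We follow the scheme of \cite{CA,AST}: smooth by the heat kernel, then compare $W_2$ with a negative Sobolev norm. The comparison is usually justified by uniform bounds on the smoothed sample, which come from strong concentration inequalities. Summable mixing coefficients do not provide these. We show instead that uniform integrability of the energy density suffices (Theorem \ref{linearization}), and verify it by stopping the partial sums at a separate time for each point of $M$. The energy itself is treated by turning block sums into martingale differences, a device used for Hilbert space valued sums by Dedecker and Merlev\`ede \cite{DM}. The argument is specific to dimension $2$, and we make no claim about the case $d\ge3$ of \cite[Theorem 2]{BO}.

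\section{Notation}\label{notation}

We write $\rho$ for the geodesic distance, and integrals without a specified measure are taken with respect to $\Vol$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Hilbert space at hand, which is always real and separable. For functions and vector fields on $M$, this space is $L^2(\Vol)$. The notation $A\ll B$ means $|A|\le CB$. Unless stated otherwise, the positive constants $a,C$ may depend on $M$ and on the law of the process.

For two $\sigma$-algebras, let
\[ \alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\Pr(A\cap B)-\Pr(A)\Pr(B)|. \]
For random elements $X,Y$, let $\alpha(X,Y)=\alpha(\sigma(X),\sigma(Y))$, and let $\beta(X,Y)$ be the supremum, over measurable sets, of the difference between the law of $(X,Y)$ and the product of its marginals. Taking $X=(X_k)_{k\le0}$ and $Y=(X_k)_{k\ge n}$ defines $\alpha(n)$ and $\beta(n)$ for $n\ge0$. Both are nonincreasing, and $2\alpha(n)\le\beta(n)$.

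Let $\phi_k$ be an orthonormal basis of $L^2(\Vol)$ with $-\Delta\phi_k=\lambda_k\phi_k$ and $0=\lambda_0<\lambda_1\le\cdots$. Let $P_t=e^{t\Delta}$, with kernel $p_t(x,y)$ with respect to $\Vol$. For $0<t\le2$ we have the standard estimates (see \cite{CH,HS})
\[ p_t+t^{1/2}|\nabla_xp_t|+t|\nabla_x^2p_t|\ll t^{-1}e^{-a\rho(x,y)^2/t},\qquad p_t(x,x)=\frac1{4\pi t}+O(1). \]
For a probability measure $\nu$, a Lipschitz function $\psi$ and $0<t\le1$,
\begin{equation}\label{heat}
W_2(\nu,P_t\nu)\ll t^{1/2},\qquad|\nabla^2P_t\psi|\ll t^{-1/2}\mathrm{Lip}(\psi),\qquad|\nabla P_t\psi|^2\le e^{Ct}P_t|\nabla\psi|^2.
\end{equation}
The first two follow from the kernel bounds, and the third is the Bakry--\'Emery estimate \cite{BGL}. Put
\[ G_t(x,y)=\int_t^\infty\Big(p_u(x,y)-\frac1{\Vol(M)}\Big)\dd u=\sum_{k\ge1}\frac{e^{-\lambda_kt}}{\lambda_k}\phi_k(x)\phi_k(y), \]
and let $F_t(y)$ be the vector field $x\mapsto\nabla_xG_t(x,y)$. Integrating the kernel estimates in time gives, for $0<s,t\le1$,
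\begin{equation}\label{green}
\begin{gathered}
\langle F_s(y),F_t(y)\rangle=G_{s+t}(y,y)=\frac1{4\pi}\log\frac1{s+t}+O(1),\\
|F_t(y)(x)|^2\ll\frac1{\rho(x,y)^2+t},\qquad\|G_t(\cdot,y)\|\ll1.
\end{gathered}
\end{equation}
For a signed measure $\vartheta$ of total mass zero, let $G_t\vartheta=\int G_t(\cdot,y)\dd\vartheta(y)$ and $F_t\vartheta=\nabla G_t\vartheta$. Then $-\mathrm{div}\,F_t\vartheta=P_t\vartheta$. In this notation, the smoothing inequality \cite[Theorem 5]{BO} gives
\begin{equation}\label{smoothing}
W_2(\nu,\mu)\le C(M)t^{1/2}+2\left(\Vol(M)/c\right)^{1/2}\|F_t(\nu-\mu)\|,\qquad0<t\le1,
\end{equation}
for all probability measures $\nu$ and $\mu\ge c\Vol/\Vol(M)$. The constants in \eqref{heat} and \eqref{green} depend only on $M$.

\section{A linearization criterion for $W_2$}

The result of this section is deterministic.

\begin{thm}\label{linearization}
Let $\mu$ have a density $f\ge c/\Vol(M)$ with $c>0$, and let $\nu_N$ be probability measures on $M$. Let $\eps_N,s_N,t_N$ be positive and tend to zero, with $s_N/\eps_N^2\to0$ and $t_N/\eps_N^2\to\infty$. Put $u_N=\eps_N^{-1}G_{s_N}(\nu_N-\mu)$ and $Z_N=\nabla u_N$. Assume that
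\begin{equation}\label{small}
\|P_{s_N}(\nu_N-\mu)\|+\|u_N\|+\|Z_N-\eps_N^{-1}F_{t_N}(\nu_N-\mu)\|\to0
\end{equation}
and
\begin{equation}\label{ui}
\lim_{L\to\infty}\limsup_{N\to\infty}\int(|Z_N|-L)_+^2=0.
\end{equation}
Then
\[ \frac{W_2^2(\nu_N,\mu)}{\eps_N^2}-\int\frac{|Z_N|^2}{f}\to0. \]
\end{thm}

\subsection{Test functions}

Let $\mu,\nu$ be any probability measures and $\varphi\in C^2(M)$. Taylor's formula along a minimizing geodesic gives $|\varphi(y)-\varphi(x)|\le|\nabla\varphi(x)|\rho(x,y)+\|\nabla^2\varphi\|_\infty\rho(x,y)^2$. Integrating against an optimal coupling, we get
\begin{equation}\label{taylor}
\left|\int\varphi\dd(\nu-\mu)\right|\le\|\nabla\varphi\|_{L^2(\mu)}W_2(\nu,\mu)+\|\nabla^2\varphi\|_\infty W_2^2(\nu,\mu).
\end{equation}
Our test functions come from the classical Lipschitz truncation, which has been applied to matching problems in \cite{AST,HWWM}.

\begin{lem}\label{truncation}
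Let $u_N$ be smooth with $\|u_N\|\to0$, and let $L>0$. There are functions $\psi_N$ such that $\|\psi_N\|_\infty\to0$, $\mathrm{Lip}(\psi_N)\le C(M)L$, and
\[ \|\nabla\psi_N-\nabla u_N\|^2\le C(M)\int(|\nabla u_N|-L)_+^2+o(1). \]
\end{lem}

\begin{proof}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator. It is bounded on $L^2$, and by \cite[Theorem 3.2]{HK}, smooth functions satisfy
\[ |u(x)-u(y)|\ll\rho(x,y)\left(\mathcal M|\nabla u|(x)+\mathcal M|\nabla u|(y)\right). \]
Let $h_N=(|\nabla u_N|-L)_+$ and $E=\{\mathcal Mh_N>L\}$. Then $L^2\Vol(E)\ll\|h_N\|^2$, and $u_N$ is $CL$-Lipschitz on $M\setminus E$. Extend this restriction to a $CL$-Lipschitz function on $M$, and truncate the extension at heights $\pm\|u_N\|^{1/2}$ to obtain $\psi_N$.

We have $\psi_N=u_N$ outside $E'=E\cup\{|u_N|>\|u_N\|^{1/2}\}$, and $\Vol(E')\le\Vol(E)+\|u_N\|$. The gradients agree a.e.\ outside $E'$, and differ by at most $CL+h_N$ on $E'$. The claim follows.
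\end{proof}

\subsection{Proof of Theorem \ref{linearization}}

\begin{proof}
We omit the index $N$ from $\eps,s,t,\nu,Z$. By \eqref{ui}, $\|Z\|$ is bounded, and $\int h_N|Z|^2\to0$ whenever the functions $h_N$ are uniformly bounded and tend to zero in measure.

For the upper bound, let $g_r=(1-r)P_s\mu+rP_s\nu$ for $0\le r\le1$. These densities are smooth and positive, and $\partial_rg_r+\mathrm{div}(\eps Z)=0$. The flow of the vector field $\eps Z/g_r$ therefore transports $g_0$ to $g_1$, and Minkowski's inequality gives
\[ \frac{W_2(P_s\nu,P_s\mu)}\eps\le\int_0^1\left(\int\frac{|Z|^2}{g_r}\right)^{1/2}\dd r. \]
As in Peyre's argument \cite{PE}, $g_r\ge(1-r)c/\Vol(M)$ shows that the integrand is $\ll(1-r)^{-1/2}$. For fixed $r<1$ we have $g_r\to f$ in $L^1$ by \eqref{small}, so $1/g_r-1/f$ is bounded and tends to zero in measure. Dominated convergence, \eqref{heat} and $s=o(\eps^2)$ yield
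\[ \frac{W_2(\nu,\mu)}\eps\le\left(\int\frac{|Z|^2}f\right)^{1/2}+o(1). \]
In particular, $W_2(\nu,\mu)=O(\eps)$.

For the lower bound, fix $L>0$ and a smooth function $w$. Take $\psi=\psi_N$ from Lemma \ref{truncation}, and let $\varphi=P_t(w\psi)$. Since $\nabla(w\psi)=w\nabla\psi+o(1)$ uniformly, \eqref{small} shows that
\[ \frac1\eps\int\varphi\dd(\nu-\mu)=\langle\nabla(w\psi),\eps^{-1}F_t(\nu-\mu)\rangle=\int w\nabla\psi\cdot Z+o(1). \]
By \eqref{heat} and $P_tf\to f$ in $L^1$,
\[ \|\nabla\varphi\|_{L^2(\mu)}^2\le e^{Ct}\int|\nabla(w\psi)|^2P_tf=\int w^2|\nabla\psi|^2f+o(1), \]
while $\eps^{-1}\|\nabla^2\varphi\|_\infty W_2^2(\nu,\mu)=O(\eps t^{-1/2})=o(1)$. Divide \eqref{taylor} by $\eps$ and use $2xy\le x^2+y^2$ to get
\[ \begin{split} \frac{W_2^2(\nu,\mu)}{\eps^2}&\ge\int\left(2w\nabla\psi\cdot Z-w^2|\nabla\psi|^2f\right)-o(1)\\ &=\int\frac{|Z|^2}f-\int\frac{|Z-wf\nabla\psi|^2}f-o(1). \end{split} \]
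The last integral is at most $C\|Z-\nabla\psi\|^2+CL^2\|w-1/f\|_{L^2(\mu)}^2$, with $C$ independent of $L$ and $w$. By Lemma \ref{truncation} and \eqref{ui}, the upper limit of the first term is arbitrarily small if $L$ is large. For this $L$ we can make the second term arbitrarily small, because smooth functions are dense in $L^2(\mu)$.
\end{proof}

\section{Strongly mixing sequences}

\subsection{Covariance and deviation inequalities}

We use Grothendieck's inequality in the following form \cite{PI}. If $\mathfrak b$ is a bounded bilinear form on a product of two real $L^\infty$ spaces, then for all finite families $\xi_k,\eta_k$,
\begin{equation}\label{grothendieck}
\Big|\sum_k\mathfrak b(\xi_k,\eta_k)\Big|\le2\|\mathfrak b\|\,\Big\|\sum_k\xi_k^2\Big\|_\infty^{1/2}\,\Big\|\sum_k\eta_k^2\Big\|_\infty^{1/2}.
\end{equation}
Up to the value of the constant, the next lemma is due to Dehling and Philipp \cite{DP}.

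\begin{lem}\label{covariance}
Let $\xi$ and $\eta$ be random elements of the unit ball of a Hilbert space, measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. Then
\[ |\E\langle\xi,\eta-\E\eta\rangle|\le8\alpha(\mathcal A,\mathcal B)\qquad\textrm{and}\qquad\E\|\E(\eta\mid\mathcal A)-\E\eta\|\le8\alpha(\mathcal A,\mathcal B). \]
\end{lem}

\begin{proof}
The covariance is a bilinear form of norm at most $4\alpha(\mathcal A,\mathcal B)$ on $L^\infty(\mathcal A)\times L^\infty(\mathcal B)$. Apply \eqref{grothendieck} to the coordinates of $\xi$ and $\eta$. For the second claim, let $\xi$ be the unit vector in the direction of $\E(\eta\mid\mathcal A)-\E\eta$.
\end{proof}

Hence if $(X_n)$ is stationary with $\sum_n\alpha(n)<\infty$, every bounded measurable Hilbert space valued function $g$ satisfies
\begin{equation}\label{variance}
\E\Big\|\sum_{n=1}^N\left(g(X_n)-\E g(X_0)\right)\Big\|^2\ll N\sup_y\|g(y)\|^2.
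\end{equation}

\begin{proof}[Proof of Theorem \ref{nonasymptotic}]
(i) Lemma \ref{covariance} and \eqref{green} give
\[ \E\|F_{1/N}(\mu_N-\mu)\|^2\le\frac{1+16B}N\left(\frac{\log N}{4\pi}+C(M)\right). \]
Insert this in \eqref{smoothing}.

(ii) Write $T(g)=\sum_{n=1}^N(g(X_n)-\E g(X_0))$. We claim that for every $g$ with values in the unit ball of a Hilbert space, and every integer $q\ge1$,
\begin{equation}\label{fuk}
\Pr(\|T(g)\|>9rq)\ll(N/q^2)^r+N\alpha(q)/q.
\end{equation}
This is an inequality of Fuk--Nagaev type, and for scalar $g$ we follow Rio \cite[Chapter 6]{RI}. We may assume that $q^2/N$ exceeds a large constant.

Let $g$ take values in $[-1,1]$, and split $T(g)$ into sums over consecutive blocks of length $q$, the last one possibly shorter. By \cite[Lemma 5.2]{RI}, given a $\sigma$-algebra $\mathcal A$ and a variable $U$ with values in an interval of length $K$, one can use an additional independent uniform variable to construct a copy $U^*$ of $U$ that is independent of $\mathcal A$ and has $\E|U-U^*|\le2K\alpha(\mathcal A,\sigma(U))$. Apply this successively to the odd blocks, and separately to the even blocks. We obtain $T_1^*,T_2^*$ with $\E|T(g)-T_1^*-T_2^*|\ll N\alpha(q)$. Each is a sum of independent centered variables bounded by $2q$, of total variance $\ll N$ by \eqref{variance}. Bennett's inequality gives $\Pr(|T_i^*|>u)\le2(CN/q^2)^{u/(2q)}$ for $u\ge2rq$. Integrating in $u$,
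\[ \E(|T(g)|-4rq)_+\le\kappa:=C\left(q(N/q^2)^r+N\alpha(q)\right). \]
For any event $A$, the bilinear form $(\xi,g)\mapsto\E(\one_A\xi T(g))$ thus has norm at most $4rq\Pr(A)+\kappa$. For Hilbert space valued $g$, apply \eqref{grothendieck} to the coordinates of $T(g)/\|T(g)\|$ and of $g$. This gives $\E(\one_A\|T(g)\|)\le8rq\Pr(A)+2\kappa$, and the choice $A=\{\|T(g)\|>9rq\}$ proves \eqref{fuk}.

To deduce (ii), we may assume that $y\le\mathrm{diam}\,M$, and that $Nz^2$, hence also $Nz$, exceeds a large constant. Let $t=a_1y^2$ with a small $a_1>0$, and $g=F_t/\sup_x\|F_t(x)\|$. By \eqref{green} and \eqref{smoothing}, $W_2(\mu_N,\mu)>y$ implies $\|T(g)\|>a_2Nz$ with some $a_2>0$. Now use \eqref{fuk} with $q=\lceil a_2Nz/(18r)\rceil$.
\end{proof}

\subsection{Quadratic forms of partial sums}

For the rest of this section, $(X_n)$ is as in Theorem \ref{main} and $\sum_n\alpha(n)<\infty$. We treat all $N\in(2^{j-1},2^j]$ together, for large $j$. Let
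\[ \delta_j=\sup\left\{\mu(E):\Vol(E)\le\exp(-j^{1/3})\right\},\qquad\sigma_j=j^{-1/2}+\sum_{n\ge0}\min\{\alpha(n),\delta_j\}. \]
By absolute continuity $\delta_j\to0$, hence $\sigma_j\to0$. Call an infinite set $J\subseteq\mathbb N$ \emph{admissible} if there are integers $q_j\to\infty$ such that, with $b_j=2^{-j/2}q_j$,
\begin{equation}\label{admissible}
\sum_{j\in J}2^{j/2}\alpha(q_j)<\infty\quad\textrm{and}\quad\sum_{j\in J}\exp\left(-\frac\eps{\sigma_j+b_j}\right)<\infty\quad\textrm{for all }\eps>0.
\end{equation}

\begin{lem}\label{admissiblelemma}
Every infinite subset of $\mathbb N$ contains an admissible set. Under the assumptions of Theorem \ref{main} (iii), $\mathbb N$ is admissible.
\end{lem}

\begin{proof}
Monotonicity and summability give $n\alpha(n)\to0$. We can therefore choose $q_j\to\infty$ with $b_j\to0$ and $2^{j/2}\alpha(q_j)\to0$. Then \eqref{admissible} holds on every sufficiently sparse set.

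Under the assumptions of (iii), H\"older's inequality gives $\delta_j\ll\exp(-aj^{1/3})$, so
\[ \sigma_j\le j^{-1/2}+2\delta_j\exp(j^{1/4})+\sum_{n>\exp(j^{1/4})}\alpha(n)=o(1/\log j). \]
For fixed $K$, the integers $q_j=\lceil2^{j/2}/(K\log j)\rceil$ satisfy $q_j/q_{j-1}\to\sqrt2$. For large $j$ it follows that
\[ 2^{j/2}\alpha(q_j)\ll K\sum_{q_{j-1}<n\le q_j}\alpha(n)\log\log n, \]
which is summable in $j$. By a diagonal argument, the first series in \eqref{admissible} still converges if $K=K_j\to\infty$ slowly enough. Then $\sigma_j+b_j=o(1/\log j)$, and the second series converges too.
\end{proof}

Fix an admissible $J$. In Lemmas \ref{blocks}--\ref{uilemma}, limits are taken as $j\to\infty$ in $J$, and implied constants do not depend on $j$. Write $q=q_j$, $b=b_j$ and $k=\lfloor2^j/q\rfloor$, so that $b\to0$ and $kb\le2^{j/2}$. Let
\[ I_i=\{(i-1)q+1,\dots,iq\},\qquad\mathcal G_i=\sigma(X_n:n\le iq). \]

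\begin{lem}\label{blocks}
For each $j$, let $Y_i$, $1\le i\le k$, be obtained by applying the same measurable Hilbert space valued function to $(X_n)_{n\in I_i\cup I_{i+1}}$. Let $A_i$ be $\mathcal G_{i-2}$-measurable, with values in a deterministic subset $\mathcal S$ of that space. Assume that $\|Y_i\|\ll b$, and that $\|h\|\ll1$ and $k\Var\langle h,Y_1\rangle\ll\sigma_j+b$ uniformly in $h\in\mathcal S$. Then
\[ \max_{l\le k}\Big|\sum_{i=1}^l\langle A_i,Y_i-\E Y_i\rangle\Big|\to0\qquad\textrm{a.s.} \]
\end{lem}

\begin{proof}
Let $\bar Y_i=Y_i-\E Y_i$ and $\zeta_i=\langle A_i,\bar Y_i\rangle$, and fix $0<\eps<1$. Lemma \ref{covariance} gives $\E|\E(\zeta_i\mid\mathcal G_{i-2})|\ll b\alpha(q)$. In the Hilbert tensor product we have $\zeta_i^2=\langle A_i\otimes A_i,\bar Y_i\otimes\bar Y_i\rangle$, so
\[ \E(\zeta_i^2\mid\mathcal G_{i-2})\ll\frac{\sigma_j+b}k+\left\|\E(\bar Y_i\otimes\bar Y_i\mid\mathcal G_{i-2})-\E(\bar Y_i\otimes\bar Y_i)\right\|. \]
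By the same lemma, the last term has mean $\ll b^2\alpha(q)$. Markov's inequality shows that outside an event of probability $\ll\eps^{-1}2^{j/2}\alpha(q)$,
\[ \sum_{i\le k}|\E(\zeta_i\mid\mathcal G_{i-2})|\le\eps\qquad\textrm{and}\qquad\sum_{i\le k}\E(\zeta_i^2\mid\mathcal G_{i-2})\le C(\sigma_j+b). \]
Along each residue class of $i$ modulo $3$, the variables $\zeta_i-\E(\zeta_i\mid\mathcal G_{i-2})$ are martingale differences bounded by $Cb$. By Freedman's inequality \cite{FR}, the probability that a martingale starting at $0$ with increments bounded by $K$ reaches level $\eps$ while its predictable quadratic variation is at most $v$ does not exceed $\exp(-\eps^2/(2v+2K\eps))$. Hence
\[ \Pr\Big(\max_{l\le k}\Big|\sum_{i\le l}\zeta_i\Big|>4\eps\Big)\ll\eps^{-1}2^{j/2}\alpha(q)+\exp\left(-\frac{a\eps^2}{\sigma_j+b}\right). \]
Apply \eqref{admissible} and the Borel--Cantelli lemma.
\end{proof}

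Given a Hilbert space valued function $g_j$ on $M$ with $\sup_y\|g_j(y)\|\ll1$, write
\[ \eta_n=g_j(X_n)-\E g_j(X_0),\quad T_N=\sum_{n=1}^N\eta_n,\quad U_i=2^{-j/2}\sum_{n\in I_i}\eta_n,\quad S_l=\sum_{i=1}^lU_i, \]
with the convention $U_i=S_i=0$ for $i\le0$. By \eqref{variance},
\begin{equation}\label{fourth}
\|U_i\|\ll b\qquad\textrm{and}\qquad k\E\|U_i\|^4\ll b^2k\E\|U_i\|^2\ll b^2.
\end{equation}
For a bounded self-adjoint operator $Q$, let $\Gamma_j(Q)=\sum_{n\in\mathbb Z}\E\langle\eta_0,Q\eta_n\rangle$. By Lemma \ref{covariance}, the $n$th term is $\ll\alpha(|n|)\sup_y\|g_j(y)\|^2$.

\begin{lem}\label{quadratic}
Assume that $\E\langle h,T_q\rangle^2\ll q\sigma_j$ uniformly in $\|h\|\le1$. Then for every fixed $Q$,
\[ 2^{-j}\max_{N\le2^j}\left|\langle T_N,QT_N\rangle-N\Gamma_j(Q)\right|\to0\qquad\textrm{a.s.} \]
Moreover, there is a constant $D$ such that a.s.\ $\max_{l\le k}\|S_l\|\le D$ for all large $j\in J$.
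\end{lem}

\begin{proof}
With $V_i=\langle U_i,Q(U_i+2U_{i+1})\rangle$, we have
\begin{equation}\label{expansion}
\langle S_l,QS_l\rangle=\sum_{i\le l}V_i+2\sum_{i\le l}\langle QS_{i-2},U_i\rangle+O(b^2).
\end{equation}
Stationarity gives
\[ \E V_1=2^{-j}\sum_{m=1}^q\ \sum_{|n|\le2q-m}\E\langle\eta_0,Q\eta_n\rangle=2^{-j}q\left(\Gamma_j(Q)+o(1)\right). \]
By \eqref{fourth}, Lemma \ref{blocks} applies with $Y_i=V_i$ and $A_i=1$. The first sum in \eqref{expansion} is thus a.s.\ $2^{-j}lq\Gamma_j(Q)+o(1)$, uniformly in $l\le k$.

Choose $D>0$ with $D^2>1+\sup_j|\Gamma_j(\mathrm{Id})|$. Lemma \ref{blocks} also applies with $Y_i=U_i$ and $A_i=QS_{i-2}\one_{\{\|S_{i-2}\|\le D\}}$. So the second sum in \eqref{expansion} is a.s.\ $o(1)$, uniformly over those $l\le k$ for which $\max_{i<l}\|S_i\|\le D$. Taking $Q=\mathrm{Id}$, induction on $l$ shows that $\max_{l\le k}\|S_l\|\le D$ for all large $j$. The restriction on $l$ can then be dropped for every $Q$. Finally, $\|2^{-j/2}T_N-S_{\lfloor N/q\rfloor}\|\ll b$.
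\end{proof}

\subsection{The energy density}

In this subsection we take
\begin{equation}\label{choice}
s=2^{-j}j^{1/2},\qquad\ell=j\log2,\qquad g_j=\ell^{-1/2}F_s.
\end{equation}
By \eqref{green}, $\|g_j(y)\|^2\to1/(4\pi)$ uniformly in $y$, and
\begin{equation}\label{pointwise}
|g_j(y)(x)|^2\ll\frac1{j(\rho(x,y)^2+s)}\le2^jj^{-3/2}.
\end{equation}

\begin{lem}\label{energy}
The function $g_j$ in \eqref{choice} satisfies the assumption of Lemma \ref{quadratic}. If $Q$ is multiplication by $1/f$, then $\Gamma_j(Q)\to\Lambda$, and $\Lambda<\infty$.
\end{lem}

\begin{proof}
For $\|h\|\le1$, the function
\[ \varphi(y)=\langle h,F_s(y)\rangle=\sum_{m\ge1}\frac{e^{-\lambda_ms}}{\lambda_m}\langle h,\nabla\phi_m\rangle\phi_m(y) \]
has $\int\varphi=0$, and $\|\nabla\varphi\|\le1$ by Bessel's inequality. For such functions the Moser--Trudinger inequality \cite[Chapter 2]{AU} states that $\int\exp(a\varphi^2)\le C$. The set $E=\{\ell^{-1/2}|\varphi|>j^{-1/4}\}$ therefore has volume $\ll\exp(-a\ell j^{-1/2})$, so $\mu(E)\le\delta_j$ for large $j$. Split the bounded function $\langle h,g_j\rangle=\ell^{-1/2}\varphi$ into its parts on $M\setminus E$ and on $E$. Their autocovariances at lag $n$ are $\ll j^{-1/2}\alpha(n)$ and $\ll\min\{\alpha(n),\delta_j\}$, respectively. This proves the first claim.

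Next, let $\kappa_j(y,y')=\langle g_j(y),Qg_j(y')\rangle$, which is uniformly bounded. If $y\ne y'$, then $\kappa_j(y,y')\to0$ by \eqref{pointwise}, since $\rho(\cdot,y)^{-1}\rho(\cdot,y')^{-1}$ is integrable. On the diagonal,
\[ \kappa_j(y,y)-\frac{\|g_j(y)\|^2}{f(y)}\ll\frac1j\int\frac{|1/f(x)-1/f(y)|}{\rho(x,y)^2+s}\dd\Vol(x). \]
Decompose the integral into dyadic annuli. The right hand side is $\ll j^{-1}(1+\sum_{i=1}^j\theta_i)$, where $\theta_i$ is the average of $|1/f-1/f(y)|$ over the ball of radius $2^{-i}$ about $y$. Hence $\kappa_j(y,y)\to1/(4\pi f(y))$ at every Lebesgue point of $1/f$, and so $\mu$-a.e. Since $\mu\otimes\mu$ does not charge the diagonal,
\[ \E\langle\eta_0,Q\eta_n\rangle=\E\kappa_j(X_0,X_n)-\iint\kappa_j\dd\mu\dd\mu\to\frac1{4\pi}\E\,\frac{\one_{\{X_n=X_0\}}}{f(X_0)}. \]
The left hand side is even in $n$ and $\ll\alpha(|n|)$. Sum over $n$ by dominated convergence, and use $\E(1/f(X_0))=\Vol(M)$.
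\end{proof}

\begin{lem}\label{uilemma}
With the choice \eqref{choice}, almost surely
\[ \lim_{L\to\infty}\limsup_{j\to\infty}\max_{l\le k}\int(|S_l|-L)_+^2=0. \]
\end{lem}

\begin{proof}
\emph{Step 1: the mean energy.} Let $e(x)=\E|\eta_0(x)|^2$. The kernel in \eqref{pointwise} has bounded integral in each variable. Splitting $f=\min\{f,K\}+(f-K)_+$, we get for all Borel sets $E$
\[ \int_Ee\le\omega(\Vol(E)),\qquad\textrm{where}\quad\omega(v)=C\inf_{K>0}\Big(Kv+\int(f-K)_+\Big). \]
The function $\omega$ is concave, nondecreasing, independent of $j$, and tends to zero at $0$. Bound $\E\langle\one_E\eta_0,\eta_n\rangle$ both by Lemma \ref{covariance} and by the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{meanui}
k\int_E\E|U_1|^2\ll\tilde\omega(\Vol(E)),\qquad\tilde\omega(v)=\sum_{n\ge0}\min\{\alpha(n),\omega(v)\},
\end{equation}
and $\tilde\omega(v)\to0$ as $v\to0$.

\emph{Step 2: a Lindeberg condition.} We claim that
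\begin{equation}\label{lindeberg}
k\,\E\int|U_1|^2\one_{\{|U_1|>1\}}\to0.
\end{equation}
For $x\in M$, let $\tau(x)$ be the first $n\le q$ with $|T_n(x)|>2^{j/2}/4$, and let $\tau(x)=q$ if there is none. Consider the random set $E=\{x:\tau(x)<q\}$ and the vector fields
\[ \tilde\eta_n=\eta_n\one_{\{\tau<n\}},\qquad\tilde T=\sum_{n=1}^q\tilde\eta_n=T_q-T_\tau. \]
Here $\tilde\eta_n$ is a function of $X_1,\dots,X_n$, and $\|\tilde\eta_n\|\ll1$. If $\tilde\eta_i(x)\ne0$ and $n>i$, then $\tilde\eta_n(x)=\eta_n(x)$. Therefore
\[ \|\tilde T\|^2=\sum_{n\le q}\|\tilde\eta_n\|^2+2\sum_{i<n\le q}\langle\tilde\eta_i,\eta_n\rangle, \]
and $\E\langle\tilde\eta_i,\eta_n\rangle\ll\alpha(n-i)$ by Lemma \ref{covariance}. It follows first that $\E\|\tilde T\|^2\ll q$. Hence $\E\|T_\tau\|^2\ll q$, and $\E\Vol(E)\ll2^{-j}q\to0$. It follows also that for every fixed $m$,
\[ \E\|\tilde T\|^2\le(2m+1)\,\E\int_E\sum_{n\le q}|\eta_n|^2+Cq\sum_{n>m}\alpha(n). \]
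By \eqref{pointwise}, the functions $|\eta_n|^2$ have squared $L^2(M)$ norm $\ll2^jj^{-3/2}$. Step 1, the inequalities of Jensen and Cauchy--Schwarz, and \eqref{variance} now give
\[ \begin{split} \E\int_E\sum_{n\le q}|\eta_n|^2&\le q\,\omega(\E\Vol(E))+(\E\Vol(E))^{1/2}\Big(\E\Big\|\sum_{n\le q}(|\eta_n|^2-e)\Big\|^2\Big)^{1/2}\\ &\le o(q)+Cqj^{-3/4}. \end{split} \]
As $m$ is arbitrary, $\E\|\tilde T\|^2=o(q)$. For large $j$, \eqref{pointwise} shows that $|T_\tau|\le2^{j/2}/2$ everywhere. Thus $|T_q|\le2|\tilde T|$ wherever $|T_q|>2^{j/2}$, which proves \eqref{lindeberg}.

\emph{Step 3: summation over the blocks.} On each tangent space, let $\Psi(z)=(|z|-L-3)_+^2$. Its gradient $\Psi'$ is $2$-Lipschitz and vanishes for $|z|\le L+3$. At every point of $M$,
\[ \Psi(S_i)-\Psi(S_{i-1})-\Psi'(S_{i-2})\cdot U_i\le2\left(|U_{i-1}|^2+|U_i|^2\right). \]
If one of $|U_{i-2}|,|U_{i-1}|,|U_i|$ exceeds $1$, the right hand side is at most $4\sum_{m=i-2}^i|U_m|^2\one_{\{|U_m|>1\}}$. If none does, the left hand side vanishes unless both $|S_{i-3}|>L$ and $|S_{i-2}|>L$. Put
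\[ E_i=\{x:|S_i(x)|>L\},\qquad Y_i'=\int|U_i|^2\one_{\{|U_i|>1\}},\qquad Y_i''=|U_i|^2\one_{\{|U_i|\le1\}}. \]
Summing over $i$ and integrating, we obtain for $l\le k$
\[ \int\Psi(S_l)\le\sum_{i\le l}\langle\Psi'(S_{i-2}),U_i\rangle+12\sum_{i\le k}Y_i'+4\sum_{i\le k}\langle\one_{E_{i-2}},Y_i''\rangle. \]
We apply Lemma \ref{blocks} to each sum. By Lemmas \ref{quadratic} and \ref{energy}, a.s.\ $\max_{i\le k}\|S_i\|\le D$ for large $j$. Taking $A_i=\Psi'(S_{i-2})\one_{\{\|S_{i-2}\|\le D\}}$, we see that the first sum is a.s.\ $o(1)$, uniformly in $l$. The second sum is a.s.\ $k\E Y_1'+o(1)=o(1)$, by \eqref{fourth} and \eqref{lindeberg}.

For the third sum, we work in $L^2(M)$ and let $\mathcal S$ be the set of indicator functions. We have $\|Y_i''\|\le\|U_i\|$, and $0\le\langle h,Y_i''\rangle\le\|U_i\|^2$ for $h\in\mathcal S$, so the assumptions of Lemma \ref{blocks} follow from \eqref{fourth}. The third sum is therefore a.s.\ $\sum_{i\le k}\int_{E_{i-2}}\E Y_1''+o(1)$. Since $\Vol(E_i)\le D^2/L^2$ for large $j$, \eqref{meanui} gives
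\[ \limsup_{j\to\infty}\max_{l\le k}\int(|S_l|-L-3)_+^2\le C\tilde\omega(D^2/L^2)\qquad\textrm{a.s.,} \]
with $C$ independent of $L$. Let $L\to\infty$ through the integers.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Let $J$ be admissible, and let $N\to\infty$ with $2^{j-1}<N\le2^j$, $j\in J$. With the notation \eqref{choice}, we apply Theorem \ref{linearization} to $\nu_N=\mu_N$ and
\[ \eps_N=\frac{(2^j\ell)^{1/2}}N,\qquad s_N=s,\qquad t_N=t=2^{-j}j^2. \]
Note that $\eps_N^2$ is of order $2^{-j}j$, and that $Z_N=2^{-j/2}T_N$. Since $\|Z_N-S_{\lfloor N/q\rfloor}\|\ll b$, condition \eqref{ui} holds a.s.\ by Lemma \ref{uilemma}.

Up to bounded factors, the three terms in \eqref{small} equal $2^{-j/2}\|T_N\|$ with $g_j(y)$ replaced by
\[ 2^{-j/2}p_s(\cdot,y),\qquad\ell^{-1/2}G_s(\cdot,y),\qquad\ell^{-1/2}\left(F_s(y)-F_t(y)\right). \]
By $\|p_s(\cdot,y)\|^2=p_{2s}(y,y)$ and \eqref{green}, their squared norms are $\ll j^{-1/2}$, $\ll j^{-1}$ and $\ll j^{-1}\log j$, respectively. All three are $\ll\sigma_j$. In each case Lemma \ref{quadratic} applies by \eqref{variance}, and $\Gamma_j(\mathrm{Id})\to0$. So \eqref{small} holds a.s.\ as well.

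Theorem \ref{linearization} and Lemmas \ref{quadratic} and \ref{energy} now show that a.s.
\[ \frac{N^2}{2^j\ell}W_2^2(\mu_N,\mu)=\int\frac{|Z_N|^2}f+o(1)=\frac N{2^j}\Lambda+o(1). \]
Since $\ell\sim\log N$, we have $R_N\to\Lambda$ a.s.\ along these $N$. By Lemma \ref{admissiblelemma}, this proves (iii). The same lemma shows that under $\sum_n\alpha(n)<\infty$ alone, every subsequence of $R_N$ has a further subsequence converging a.s.\ to $\Lambda$. Thus $R_N\to\Lambda$ in probability, and it remains to check uniform integrability.

For (i), the same subsequence argument shows that $\xi_N=\|Z_N\|^2-2^{-j}N\Gamma_j(\mathrm{Id})$ tends to zero in probability, where $g_j$ is again as in \eqref{choice}. These variables are bounded below by a constant, and $\E\xi_N\to0$ because $\E\langle\eta_0,\eta_n\rangle\ll\alpha(|n|)$. Hence $\E|\xi_N|\to0$. By \eqref{smoothing} we have $R_N\ll1+\|Z_N\|^2\ll1+|\xi_N|$, so $R_N$ is uniformly integrable.

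For (ii), let $\theta=(N^{-1}\log N)^{1/2}$ and $K\ge1$, and use Theorem \ref{nonasymptotic} (ii) with $r=p+1$. In the range $K\theta\le y\le\mathrm{diam}\,M$ we have $Nz^2\gg y^2/\theta^2$ and $N^{1/2}\ll Nz\ll N$. In particular, $\alpha(\lceil aNz\rceil)=o(\theta^{2p}z^{-p})$ uniformly in this range. Therefore
\[ \begin{split} \E(R_N^p-K^{2p})_+&=\frac{2p}{\theta^{2p}}\int_{K\theta}^\infty y^{2p-1}\Pr(W_2(\mu_N,\mu)>y)\dd y\\ &\ll K^{-2}+o(1)\int_0^{\mathrm{diam}\,M}y^{p-2}\log^{(p+1)/2}(2+1/y)\dd y. \end{split} \]
The last integral is finite since $p>1$. Thus $R_N^p$ is uniformly integrable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sphere}]
Started from a uniform point $X_0$ independent of the steps, the walk is a stationary Markov chain with $f=1/(4\pi)$. By the Markov property, $\alpha(n)$ is at most the norm of the $n$th power of the given operator on mean zero functions, so it decays exponentially. A rotation other than the identity has only two fixed points, hence $\Pr(X_n=X_0)=\nu^{*n}(\{\mathrm{Id}\})$. Apply Theorem \ref{main} (iii) and Fubini's theorem.
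\end{proof}

\section{Sharpness}

Fix $o\in M$ and a smooth function $h:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For small $r>0$, the function $\varphi_r(x)=h(\log\rho(o,x)/\log r)$ equals $1$ within distance $r$ of $o$, and vanishes beyond distance $r^{1/2}$. Direct differentiation gives
\[ \|\nabla\varphi_r\|^2\ll\frac1{\log(1/r)},\qquad\|\nabla^2\varphi_r\|_\infty\ll\frac1{r^2\log(1/r)}. \]
If $\mu\le C\Vol$ on $M\setminus\{o\}$ and $N^{-1/5}\le r\le N^{-1/6}$, then \eqref{taylor} yields
\begin{equation}\label{capacity}
N^{1/2}\left|\int\varphi_r\dd(\mu_N-\mu)\right|\ll R_N^{1/2}+R_N.
\end{equation}

\subsection{Proof of Theorem \ref{sharp}}

All three examples come from one construction. Choose integers $2\le L_1<L_2<\cdots$, numbers $m_j\ge0$ with $\sum_jm_j\le1/4$, and probability measures $\nu_0,\nu_1,\dots$ on $M$. Each interval of $L_j$ consecutive integers is said to have \emph{level} $j$. It is \emph{active} with probability $m_j/L_j$, and carries a mark with law $\nu_j$. Each integer also carries its own mark, with law $\nu_0$. All these choices are independent.

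Assign $n$ to the shortest active interval containing it, the leftmost one in case of a tie, and let $X_n$ be the mark of this interval. If no active interval contains $n$, let $X_n$ be the mark of $n$. The sequence $(X_n)$ is strictly stationary.

If we deactivate all intervals containing both $0$ and $n$, then $(X_k)_{k\le0}$ and $(X_k)_{k\ge n}$ become independent. This changes the sequence with probability at most $\sum_{L_j>n}m_j$. Comparing the joint law and the two marginals gives
\begin{equation}\label{betabound}
\beta(n)\le3\sum_{j:\,L_j>n}m_j,\qquad n\ge1.
\end{equation}
Throughout the proof, $\mu=\Vol/\Vol(M)$.

\begin{proof}[Proof of (i)]
By Cauchy condensation, $\sum_n\min\{a_n,1/n\}=\infty$, so we may assume $a_n\le1/n$. Take $L_j=2^j$, $m_j=(a_{2^j}-a_{2^{j+1}})/4$, and $\nu_j=\mu$ for all $j\ge0$. Then $\beta(n)\le a_n$ by \eqref{betabound}, and $\sum_jm_jL_j\ge\frac18\sum_j2^ja_{2^j}=\infty$.

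Let $(X_n^K)$ be the sequence constructed from the levels $j\le K$ only. Given the active intervals, it arises from $(X_n)$ by replacing the common value on some groups of indices by independent values. This does not increase $\E W_2^2(\mu_N,\mu)$. Indeed, for a group of $r$ indices in $[1,N]$, write $\nu$ for the rest of the empirical measure. Then
\[ \nu+\frac1N\sum_{i=1}^r\delta_{y_i}=\frac1r\sum_{i=1}^r\Big(\nu+\frac rN\delta_{y_i}\Big), \]
and $W_2^2(\cdot,\mu)$ is convex.

The sequence $(X_n^K)$ is $2^K$-dependent, so Theorem \ref{main} (i) applies to it. Suppose that a given interval of level $j\le K$ containing $0$ and $n$ is active. With conditional probability at least $1/2$, no other active interval contains $0$ or $n$, and then $X_n^K=X_0^K$. Consequently
\[ \liminf_{N\to\infty}\E R_N\ge\frac{\Vol(M)}{4\pi}\sum_{n\in\mathbb Z}\Pr(X_n^K=X_0^K)\ge\frac{\Vol(M)}{8\pi}\sum_{j\le K}m_jL_j. \]
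Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $\eps>0$ and a sparse sequence $L_j$ such that the numbers $m_j=\eps(L_j^{-1}\log L_j)^p$ satisfy $6m_j\le a_{L_j}$, $m_{j+1}\le m_j/2$ and $m_1\le1/8$. Let $\nu_j=\mu$ for all $j\ge0$. Then $\beta(n)\le a_n$ by \eqref{betabound}.

Let $N=\lfloor L_j/2\rfloor$. At least $L_j/2$ intervals of level $j$ contain $[1,N]$. Given that a particular one is active, the other active intervals cover fewer than $N/2$ integers of $[1,N]$ with probability at least $1/2$, by Markov's inequality. The resulting events are disjoint. So with probability at least $m_j/4$, the measure $\mu_N$ has an atom of mass at least $1/2$, which forces $R_N\gg N/\log N$. As $m_j\gg(N^{-1}\log N)^p$, the sequence $R_N^p$ is not uniformly integrable.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\eps>0$ be small. Choose $L_j$ with $L_{j+1}\ge L_j^4$, growing so fast that $\gamma_j=\eps2^{-j}/w_{L_j}$ satisfies $\gamma_j\log\log L_j\to\infty$. Put $m_j=\gamma_j/L_j$. By \eqref{betabound},
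\[ \sum_n\beta(n)w_n\le3\sum_j\gamma_jw_{L_j}<\infty. \]
For $j\ge1$, let $\nu_j$ be uniform on the ball of radius $L_j^{-1/2}$ about $o$. Let $\pi_j\le m_j$ be the probability that $0$ is assigned to level $j$. Then $\pi_j\nu_j\le C(M)\gamma_j\mu$. For small $\eps$,
\[ \nu_0=\frac{\mu-\sum_{j\ge1}\pi_j\nu_j}{1-\sum_{j\ge1}\pi_j} \]
is thus a probability measure bounded by $2\mu$, and with this choice $X_0$ has law $\mu$.

Let $j$ be large, $L=L_j$, and $\varphi=\varphi_r$ with $r=L^{-1/2}$. Let $(X_n')$ be the sequence constructed from the levels below $j$, and let $\xi_n=\varphi(X_n')$. Put $\zeta_n=1-\xi_n$ if no active interval of level below $j$ contains $n$, and $\zeta_n=0$ otherwise. Let $\chi_n$ be the indicator that some active interval of level at least $j$ contains $n$. Then
\[ \varphi(X_n)=\xi_n+\chi_n\zeta_n. \]
The process $\chi$ is independent of $(\xi,\zeta)$, and $\E\zeta_0\ge1/2$ for large $j$. With bars denoting centering,
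\begin{equation}\label{decomposition}
N\int\varphi\dd(\mu_N-\mu)=\E\zeta_0\sum_{n=1}^N\bar\chi_n+\sum_{n=1}^N(\bar\xi_n+\chi_n\bar\zeta_n).
\end{equation}
The bound \eqref{betabound} holds for $(\xi,\zeta)$ too. Given $\chi$, the last sum therefore has mean zero and variance $\ll N$, uniformly in $j$.

Let $K_N$ be the number of active intervals of level $j$ starting in $[1,N]$. It is binomial with parameters $N$ and $\gamma_jL^{-2}$. Outside an event of probability $O(\gamma_j^2+L^{-4})=o(1)$, no active interval of level above $j$ meets $[1,L^3]$, and those of level $j$ that meet it are disjoint. Also $\E\chi_0=m_j+O(L^{-2})$. So outside this event,
\[ \sum_{n=1}^N\bar\chi_n=L\bar K_N+O(L)\qquad\textrm{for all }N\le L^3. \]
There are $\gg\log L$ powers of two $n$ with $L^{5/2}\le n\le L^3/2$. The corresponding increments $K_{2n}-K_n$ are independent, with means $n\gamma_jL^{-2}\ge L^{1/3}$. By the Berry--Esseen theorem, each exceeds its mean by $(n\gamma_jL^{-2}\log\log L)^{1/2}$ with probability at least $(\log L)^{-2/3}$. With probability $1-o(1)$ one of them does, and then $|\bar K_n|$ or $|\bar K_{2n}|$ is at least half of this amount. Hence with probability $1-o(1)$ there is an $N\in[L^{5/2},L^3]$ such that
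\[ \Big|\sum_{n=1}^N\bar\chi_n\Big|\ge\frac14(N\gamma_j\log\log L)^{1/2}. \]
The least such $N$ is a function of $\chi$. Apply Chebyshev's inequality conditionally on $\chi$ in \eqref{decomposition}, and then \eqref{capacity}. We conclude that $\max\{R_N:L_j^{5/2}\le N\le L_j^3\}\to\infty$ in probability as $j\to\infty$. Therefore $\limsup_NR_N=\infty$ a.s.
\end{proof}

\subsection{Atoms and pairwise independence}\label{examples}

First, let the sample be i.i.d.\ with law $\mu=(\delta_o+\Vol/\Vol(M))/2$, and take $r=N^{-1/5}$. The variance of $\varphi_r$ under $\mu$ tends to $1/4$, so $N^{1/2}\int\varphi_r\dd(\mu_N-\mu)$ has a nondegenerate normal limit. By \eqref{capacity}, $\liminf_N\Pr(R_N>K)>0$ for every $K$. Hence $R_N$ does not converge in probability to a finite constant.

Second, let $M=\mathbb R^2/\mathbb Z^2$ and $X_n=U+nV$, with $U,V$ independent and uniform. This sequence is stationary and pairwise independent, and \eqref{Lambda} gives $\Lambda=1/(4\pi)$. Nevertheless, $R_N\to0$ in probability.

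Indeed, for $k\in\mathbb Z^2\setminus\{0\}$ let $d_k$ be the distance from $k\cdot V$ to the nearest integer. The Fourier coefficients of $\mu_N$ satisfy $|\widehat{\mu_N}(k)|\le1/(2Nd_k)$ and $\E|\widehat{\mu_N}(k)|^2=1/N$. For $0<\eps<1$, let $A$ be the event that $d_k\ge\eps/(|k|N^{1/2})$ whenever $0<|k|\le N^{1/2}$. Each $d_k$ is uniform on $[0,1/2]$, so $1-\Pr(A)\ll\eps$, and \eqref{smoothing} with $t=1/N$ gives
\[ \E\left(\one_AW_2^2(\mu_N,\mu)\right)\ll\frac1N+\sum_{0<|k|\le N^{1/2}}\frac1{\eps|k|N^{3/2}}+\sum_{|k|>N^{1/2}}\frac{e^{-|k|^2/N}}{N|k|^2}\ll\frac1{\eps N}. \]
Thus $NW_2^2(\mu_N,\mu)$ is bounded in probability.

\end{document}
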